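\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Uad}{U_{\mathrm{ad}}}
\newcommand{\Xad}{X_{\mathrm{ad}}}
\newcommand{\Sop}{\mathcal{S}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\meas}{meas}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Worst-Case Noise Stability of Inverse Optimal Control\\ with Box Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

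\begin{abstract}
We study how accurately the weights of a convex objective can be recovered from one noisy optimal state--control trajectory of a linear system with constant box constraints, assuming only that exact data identify them. For time-invariant quadratic features, state dimension $d$, and an $r$-dimensional polytope of weights, noise of size $\delta$ causes an error $O(\delta^{1/\kappa})$ with $\kappa=(2d+\frac12)(2d)^{r-1}$. For $d\ge2r+2$ we construct problems with an injective response map whose exact exponent at one weight is given by the same formula with $d-2r$ in place of $d$. The worst-case exponent is thus asymptotic to $(2d)^r$ as $r^2/d\to0$. Exponents exponential in $r$ also occur for the standard regulator with two inputs, and smooth time-dependent features allow arbitrarily slow rates. For $C^2$ running and terminal costs, the identifiable weights that lack $O(\delta)$ stability form a null set. However, already with two free weights and coefficients in $\{0,\pm1\}$, the constant in the $O(\delta)$ bound can be doubly exponential in $d$ at all weights but one.
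\end{abstract}

\section{Introduction and Problem Formulation}

\subsection{Motivation}

Inverse optimal control infers the weights of a cost from observed optimal behavior. Yu and Wang \cite{YW} analyze this problem for linear dynamics, convex features, and box-constrained controls. They derive local identifiability from injectivity of a sensitivity operator. They derive an $O(\delta)$ error bound under noise of size $\delta$ from second-order growth of the misfit, and remark that such growth may hold beyond their sensitivity condition \cite[Sections 2.4--2.5]{YW}.

The weakest hypothesis under which any rate is possible is identifiability itself. For an interior weight it gives the rate $O(\delta)$ if the box is never reached, or if time is discrete (Remark~\ref{rem:hoffman}). In continuous time, a weight can instead be identified through tangential contacts of the switching function with a control bound. We determine how slow recovery can then be. It can be extremely slow even when every weight is identifiable and there is just one contact time, so that strict complementarity holds almost everywhere, as in \cite[Section 4.4]{YW}.

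\subsection{Related work and positioning}

\paragraph{Identifiability and conditioning.}
Bilevel formulations of inverse optimal control are treated in \cite{DHMW,MMR,YW}. Residual methods exploit the linearity of the optimality conditions in the weights \cite{KWB}. For constrained discrete-time problems, Molloy, Ford and Perez \cite{MFP} prove uniqueness under a rank condition on the inactive times; our condition $N_x=\{0\}$ is of the same kind. Yu and Ni \cite{YN} obtain perturbation bounds for the unconstrained continuous-time regulator from positive conditioning indices. Aswani, Shen and Siddiq \cite{ASS} use identifiability to prove consistency in finite-dimensional inverse optimization.

\paragraph{Error bounds.}
Finite linear systems satisfy Hoffman's Lipschitz bound \cite{Hoffman}. For linear matrix inequalities, Sturm \cite{Sturm} obtained H\"older bounds by facial reduction \cite{BW}, and proved them sharp by repeated squaring. Explicit exponents are also known for polynomial semi-infinite systems \cite{LMNP} and finite convex polynomial systems \cite{EB}, and orders of vanishing at immobile indices are a standard tool in semi-infinite programming \cite{KTY}. Our Lemmas~\ref{lem:chain} and~\ref{lem:eb} adapt Sturm's two ideas. Lemma~\ref{lem:res}(i) is the natural-residual bound for strongly monotone variational inequalities \cite{Pang}. Lemma~\ref{lem:arcs} is a non-Zeno statement of a known type \cite{Sussmann,Shen}.

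\paragraph{Contribution relative to the literature.}
We know of no earlier rate, or lower bound on rates, for this inverse problem under identifiability alone. General error bounds do not say which exponents an optimal control problem of a given dimension can have. We answer this asymptotically, using the Hamiltonian system for both the upper and the lower bound. Section~\ref{sec:uniform} exhibits a second source of instability, which comes from the nonlinearity of the response and is present even where second-order growth holds.

\subsection{Contributions}

All results are stated under Assumptions~\ref{ass:A} and~\ref{ass:B} below. Write $d$ for the state dimension, $r$ for the dimension of the set of weights, and
\[
\kappa(K,r):=\bigl(K+\tfrac12\bigr)K^{r-1}.
\]
\begin{enumerate}[label=\textup{(C\arabic*)}]
\item \textbf{The worst-case exponent.} For autonomous quadratic features, every identifiable weight in the relative interior of the weight set is recovered at the rate $\delta^{1/\kappa(2d,r)}$. For $d\ge2r+2$, the exact rate can be $\delta^{1/\kappa(2d-4r,r)}$, even with an injective response map (Theorems~\ref{thm:upper} and~\ref{thm:lower}).

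\item \textbf{The standard regulator and smooth features.} For even $K$, the exponent $\kappa(K,r)$ occurs with two inputs, symmetric bounds, homogeneous quadratic running costs, and $d=2Kr+4$. For a scalar integrator tracking $C^\infty$ references, the rate can be arbitrarily slow (Propositions~\ref{prop:lqr} and~\ref{prop:smooth}).

\item \textbf{Almost every weight.} Outside a null set of weights, identifiability implies second-order growth (Theorem~\ref{thm:ae}).

\item \textbf{Failure of uniform stability.} With $r=2$, autonomous quadratic features, and an injective response map, the constant in the $O(\delta)$ bound can be at least of order $2^{2^{d-1}}$ at all weights but one. For $d=5$, the uniform H\"older exponent of the inverse map can be arbitrarily small (Theorem~\ref{thm:uniform}).
\end{enumerate}

Sections~\ref{sec:ident} and~\ref{sec:upper} contain the stability estimates, and Sections~\ref{sec:lower} and~\ref{sec:uniform} the constructions. Two auxiliary lemmas are proved in the appendices.

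\subsection{Functional setting}

We write $|\cdot|$ for Euclidean norms, $\norm{\cdot}$ for $L^2(0,T)$ norms, and $a_\pm=\max(\pm a,0)$. Let $\Sop u$ be the solution of
\[
\dot y=Ay+Bu,\qquad y(0)=y_0\in\R^d,
\]
where $A$ and $B$ are constant. Let $\Uad=\{u\in L^2(0,T;\R^m):u_a\le u\le u_b\}$, and let $P$ be the pointwise projection onto the box. For a weight $x\in\Xad$, the lower-level problem is
\[
\min_{u\in\Uad}\ x\cdot j(\Sop u)+\frac\sigma2\norm{u}^2 .
\]
Under the assumptions below it is strongly convex. Its solution $u_x$ and the state $y_x=\Sop u_x$ define the response map $\Psi(x)=(y_x,u_x)$. As in \cite{YW}, data are compared in the norm $\norm{(y,u)}_\beta^2=\norm y^2+\beta\norm u^2$.

\begin{definition}[Stability modulus]
For $x\in\Xad$ and $\delta\ge0$, set
\[
\omega_x(\delta):=\max\{|x'-x|:\ x'\in\Xad,\ \norm{\Psi(x')-\Psi(x)}_\beta\le\delta\}.
\]
The weight $x$ is \emph{identifiable} if $\omega_x(0)=0$. It is \emph{Lipschitz stable} if $\omega_x(\delta)=O(\delta)$ as $\delta\downarrow0$.
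\end{definition}

This modulus governs recovery. If the data lie within $\delta$ of $\Psi(x)$, every global least-squares estimate lies within $\omega_x(2\delta)$ of $x$. Conversely, let $x'$ attain the maximum. The data $\Psi(x')$ are within $\delta$ of the responses of both $x$ and $x'$, so every estimator errs by at least $\omega_x(\delta)/2$ for one of them. If $\Psi$ is injective, least squares returns $x'$ and misses $x$ by exactly $\omega_x(\delta)$.

\subsection{Standing assumptions}

\begin{assumption}[Weights, bounds, and data]\label{ass:A}
The set $\Xad\subset\R^n_+$ is compact and convex, of dimension $r\ge1$, and $H$ denotes the direction space of its affine hull. The bounds are constant, with $u_{a,i}<u_{b,i}$ for all $i$. Both $\sigma$ and $\beta$ are positive.
\end{assumption}

\begin{assumption}[Features]\label{ass:B}
Each feature has the form
\[
j_\ell(y)=\int_0^Tf_\ell(t,y(t))\,dt+\phi_\ell(y(T)),
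\]
where $f_\ell$ and $\phi_\ell$ are $C^2$ and convex in $y$.
\end{assumption}

The features are \emph{analytic} if every $f_\ell$ is real analytic near $[0,T]\times\R^d$. They are \emph{autonomous quadratic} if all $f_\ell$ and $\phi_\ell$ are polynomials of degree at most two in $y$ alone. We do not require $j_\ell\ge0$, which is also unused in the proofs of \cite{YW}. It does hold for all examples in Section~\ref{sec:lower}.

\section{Identifiability and Lipschitz Stability}\label{sec:ident}

\subsection{Switching functions and the residual}

For $u\in\Uad$, $y=\Sop u$, and $h\in\R^n$, define $G(u)h:=-\sigma^{-1}B^\top p$, where
\begin{equation}\label{eq:adj}
-\dot p=A^\top p+\sum_\ell h_\ell\nabla_yf_\ell(t,y),\qquad p(T)=\sum_\ell h_\ell\nabla\phi_\ell(y(T)).
\end{equation}
Then $-\sigma G(u)h$ is the gradient of $u\mapsto h\cdot j(\Sop u)$, and $u_x$ is the only solution of $u=P(G(u)x)$. Admissible states are uniformly bounded, so the operators $G(u):\R^n\to C([0,T];\R^m)$ are uniformly bounded. Smoothness and convexity of the features give
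\begin{equation}\label{eq:G}
\norm{(G(u)-G(u'))h}_\infty\le L|h|\norm{u-u'},\qquad
\inner{(G(u)-G(u'))x}{u-u'}\le0\quad(x\in\Xad).
\end{equation}

Put $G_x=G(u_x)$, and call $\rho_x=G_xx$ the switching function. Firm nonexpansiveness of $P$ and \eqref{eq:G} yield
\begin{equation}\label{eq:mono}
\norm{u_{x'}-u_x}^2\le\inner{\rho_{x'}-\rho_x}{u_{x'}-u_x}\le\inner{G_x(x'-x)}{u_{x'}-u_x}.
\end{equation}
In particular, $u_x\in L^2$ and $\rho_x\in C([0,T];\R^m)$ are Lipschitz functions of $x$. Define
\begin{gather*}
I_x:=\{(i,t):u_{a,i}<\rho_{x,i}(t)<u_{b,i}\},\qquad
N_x:=\{h\in H:G_xh=0\text{ on }I_x\},\\
R_x(h):=\norm{P(\rho_x+G_xh)-u_x}\qquad(h\in H).
\end{gather*}

\begin{lemma}[Reduction to the residual]\label{lem:res}
Let $x\in\Xad$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $x+h\in\Xad$, then $C^{-1}R_x(h)\le\norm{\Psi(x+h)-\Psi(x)}_\beta\le CR_x(h)$. The features enter $C$ only through $L$.
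\item If $|h|^\kappa\le CR_x(h)$ for all small $h$ with $x+h\in\Xad$, then $x$ is identifiable and $\omega_x(\delta)=O(\delta^{1/\kappa})$.
\item For small $h\in H$, $\dist(h,N_x)\le C_xR_x(h)$. In particular, $x$ is identifiable and Lipschitz stable if $N_x=\{0\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $x'=x+h$ and $\hat u=P(G_xx')$, so that $R_x(h)=\norm{\hat u-u_x}$. With $L'=L\sqrt T\max_{\Xad}|\cdot|$ we have $\norm{\hat u-u_{x'}}\le L'\norm{u_x-u_{x'}}$. Moreover, by \eqref{eq:G},
\begin{align*}
\norm{u_{x'}-\hat u}^2&\le\inner{(G(u_{x'})-G(u_x))x'}{u_{x'}-\hat u}\\
&\le\inner{(G(\hat u)-G(u_x))x'}{u_{x'}-\hat u}\le L'R_x(h)\norm{u_{x'}-\hat u}.
\end{align*}
Thus $R_x(h)$ and $\norm{u_{x'}-u_x}$ agree up to a factor $1+L'$. The latter is comparable to the data distance because $\beta>0$.

(ii) The weights with response $\Psi(x)$ form the set $\{x'\in\Xad:P(G_xx')=u_x\}$, which is convex. By hypothesis $x$ is isolated in it, so it equals $\{x\}$. Compactness gives $\omega_x(\delta)\to0$, and (i) gives the rate.

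(iii) Exhaust $I_x$ by increasing finite unions $J$ of nondegenerate compact intervals. The kernels of $h\mapsto G_xh|_J$ on $H$ decrease to $N_x$, so one of them equals $N_x$. For that $J$ and small $h$, the function $\rho_x+G_xh$ stays within the bounds on $J$. Hence $R_x(h)\ge\norm{G_xh}_{L^2(J)}\ge c\dist(h,N_x)$.
\end{proof}

By (i) and (ii), Lipschitz stability is equivalent to the second-order growth condition of \cite[Section 2.5]{YW}, namely $\frac12\norm{\Psi(x')-\Psi(x)}_\beta^2\ge\gamma|x'-x|^2$ for $x'$ near $x$.

\begin{remark}[The role of continuous time]\label{rem:hoffman}
Let $x\in\ri\Xad$ be identifiable. If $u_x$ never reaches a bound, then $R_x(h)=\norm{G_xh}$ for small $h$, which forces $N_x=\{0\}$. In discrete time, $R_x$ is locally the residual of finitely many linear equations and inequalities, and Hoffman's bound applies. In both cases $x$ is Lipschitz stable.
\end{remark}

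\subsection{Almost every weight}

\begin{theorem}[Identifiability implies growth almost everywhere]\label{thm:ae}
The identifiable weights $x$ with $N_x\ne\{0\}$ form a set of $r$-dimensional measure zero. Hence so do the identifiable weights that are not Lipschitz stable.
\end{theorem}

\begin{proof}
\emph{Step 1: a field of null directions.}
Fix $\bar x$ and let $k=\dim N_{\bar x}$. Choose $r-k$ points of $I_{\bar x}$ at which the values of $G_{\bar x}h$ are independent functionals of $h\in H$. Let $M_x:H\to\R^{r-k}$ evaluate $G_xh$ at these points. For $x$ near $\bar x$, the points lie in $I_x$ and $M_x$ is onto. Thus $N_x\subset\ker M_x$, with equality if $\dim N_x=k$. In particular, $\dim N_x$ is upper semicontinuous.

If $k\ge1$, let $\nu(x)$ be the orthogonal projection onto $\ker M_x$ of a fixed unit vector of $N_{\bar x}$. It depends smoothly on $M_x$. By \eqref{eq:G}, near $\bar x$ we therefore have
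\begin{equation}\label{eq:nu}
\tfrac12\le|\nu(x)|\le1,\qquad|\nu(x)-\nu(x')|\le C\norm{u_x-u_{x'}}\le C'|x-x'|.
\end{equation}

\emph{Step 2: two exceptional weights on one null line.}
The non-identifiable weights form a countable union of compact sets. So the set $E_k$ of identifiable weights with $\dim N_x=k$ is Borel. Suppose that $\meas E_k>0$ for some $k\ge1$. Then there are $\bar x\in E_k$ and a compact set $F\subset E_k$ of positive measure inside the neighborhood of Step~1.

We argue as in Steinhaus's theorem. The set $F_s=\{x+s\nu(x):x\in F\}$ has measure at least $(1-C's)^r\meas F$. Both $F$ and $F_s$ lie in the closed $s$-neighborhood of $F$, whose measure tends to $\meas F$. For every small $s>0$ they must intersect, so there are $x,x'\in F$ with $x'=x+s\nu(x)$.

\emph{Step 3: the responses coincide.}
Let $v=u_{x'}-u_x$. For small $s$ we have $\norm{\rho_{x'}-\rho_x}_\infty<\min_i(u_{b,i}-u_{a,i})$, so $v=0$ outside $I_x\cup I_{x'}$. On $I_x$ we have $G_x\nu(x)=0$. On $I_{x'}$, \eqref{eq:G} and \eqref{eq:nu} give
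\[
|G_x\nu(x)|=|G_x\nu(x)-G_{x'}\nu(x')|\le C\norm v .
\]
Now \eqref{eq:mono} yields $\norm v^2\le Cs\norm v^2$. Hence $v=0$ for small $s$, although $x'\ne x$ and $x$ is identifiable. This is a contradiction.
\end{proof}

\section{H\"older Stability of Identifiable Weights}\label{sec:upper}

For analytic features, $\rho_x$ is piecewise analytic (Lemma~\ref{lem:arcs}). We say that $x$ has \emph{contact order at most $K$} if every zero of $\rho_{x,i}-u_{a,i}$ or $\rho_{x,i}-u_{b,i}$ has order at most $K$ from each side.

\begin{theorem}[H\"older stability]\label{thm:upper}
Let $x$ be identifiable. Suppose that $x\in\ri\Xad$ or that $\Xad$ is a polytope.
\begin{enumerate}[label=\textup{(\alph*)}]
\item For autonomous quadratic features, $\omega_x(\delta)=O(\delta^{1/\kappa(2d,r)})$.
\item For analytic features and contact order at most $K\ge1$, $\omega_x(\delta)=O(\delta^{1/\kappa(K,r)})$.
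\end{enumerate}
\end{theorem}

Part (a) needs no strict complementarity. Its exponent does not depend on the horizon, the number of inputs, or the number of contacts.

\begin{proof}
By Lemma~\ref{lem:res}(iii) we may assume $N_x\ne\{0\}$.

\emph{Step 1: an inequality system on $N_x$.}
Divide $[0,T]$ into arcs by Lemma~\ref{lem:arcs}. For each arc $J$ and each component $i$ saturated on it, introduce an index $\alpha$ with $J_\alpha=J$. Define $\lambda_\alpha\ge0$ and $g_\alpha:J\to N_x$ by
\[
\lambda_\alpha+g_\alpha\cdot h=
\begin{cases}
(\rho_x+G_xh)_i-u_{b,i}&\text{at the upper bound},\\
u_{a,i}-(\rho_x+G_xh)_i&\text{at the lower bound},
\end{cases}
\qquad h\in N_x .
\]
For small $h\in H$, the condition $x+h\in\Xad$ amounts to finitely many inequalities $n_l\cdot h\ge0$, possibly none. For each of them add an index with $J_\alpha=[0,1]$, $\lambda_\alpha=0$, and $g_\alpha\cdot h=n_l\cdot h$. For small $h\in N_x$,
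\[
e(h)^2:=\sum_\alpha\norm{(\lambda_\alpha+g_\alpha\cdot h)_-}_{L^2(J_\alpha)}^2=R_x(h)^2+\sum_l(n_l\cdot h)_-^2 .
\]
The zero set of $e$ is convex, and by identifiability $0$ is isolated in it. So $e$ vanishes only at $0$.

\emph{Step 2: orders of zeros.}
We check conditions (Z1) and (Z2) of Lemma~\ref{lem:eb}. The added indices satisfy (Z2). In case (b), all other indices satisfy (Z1).

In case (a), fix an arc and $h\in N_x$. Let $p$ solve \eqref{eq:adj} with the state $y_x$ and the weight vector $x+h$, so that $\rho_x+G_xh=-\sigma^{-1}B^\top p$. Since $G_xh$ vanishes in the free components, the free components of $u_x$ equal those of $-\sigma^{-1}B^\top p$. The saturated components are constant. Therefore $(y_x,p,1)$ solves, on this arc, a linear system of dimension $2d+1$ with constant coefficients.

The function $\lambda_\alpha+g_\alpha\cdot h$ is a linear output of that system. By the Cayley--Hamilton theorem, it vanishes identically or has only zeros of order at most $2d$. If $\lambda_\alpha\not\equiv0$, the choice $h=0$ gives (Z1) with $K=2d$. If $\lambda_\alpha\equiv0$, we obtain (Z2) with $K=2d$.

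\emph{Step 3: conclusion.}
Let $h$ be small with $x+h\in\Xad$, and let $h_0$ be its projection onto $N_x$. Lemma~\ref{lem:res}(iii) gives $|h-h_0|\le CR_x(h)$, whence
\[
e(h_0)\le R_x(h)+C|h-h_0|\le CR_x(h).
\]
Since $\dim N_x\le r$, Lemma~\ref{lem:eb} gives $|h_0|^{\kappa(K,r)}\le CR_x(h)$. The same bound follows for $h$, and Lemma~\ref{lem:res}(ii) applies.
\end{proof}

\begin{remark}[Observing only the state]
Let $\Delta$ denote differences between two weights or their responses. By \eqref{eq:mono}, $\norm{\Delta u}^2\le C|\Delta x|\norm{\Delta y}_\infty$. Also $\norm{\Delta y}_\infty^2\le2\norm{\Delta y}\norm{\Delta\dot y}\le C\norm{\Delta y}\norm{\Delta u}$. Hence $\norm{\Delta u}^3\le C|\Delta x|^2\norm{\Delta y}$. For $\beta=0$, Theorem~\ref{thm:ae} therefore holds unchanged, and Theorem~\ref{thm:upper} holds with $3\kappa-2$ in place of $\kappa$. The lower bounds below remain valid, since decreasing $\beta$ can only increase $\omega_x$. We claim sharpness only for $\beta>0$.
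\end{remark}

\section{Lower Bounds on the Recovery Rate}\label{sec:lower}

Throughout this section $\sigma=1$, the weights range over the simplex
\[
\Delta_r:=\Bigl\{(x_0,\dots,x_r)\in\R^{r+1}_+:\ \sum_\ell x_\ell=1\Bigr\},
\]
and $x^\dagger$ is its barycenter. We use the coordinates $\theta_i(x)=x_i-x_0\in[-1,1]$ for $1\le i\le r$, and put $\theta_{r+1}=0$. The linear map $\theta$ vanishes at $x^\dagger$ and is a bijection from $H$ to $\R^r$.

Each example is specified by functionals $\mathcal J_\theta(y)$ that are affine in $\theta$ up to terms independent of $y$. The feature $j_\ell$ is $\mathcal J_\theta$ at the $\ell$-th vertex of $\Delta_r$. Then $x\cdot j$ and $\mathcal J_{\theta(x)}$ differ by a constant.

\begin{lemma}[A chain of contacts]\label{lem:chain}
Let $K\ge2$ be even and $0<s\le\frac12$. There is $x\in\Delta_r$ with $\theta_i(x)=s^{K^{i-1}}$ for $1\le i\le r$. It satisfies $|x-x^\dagger|\ge s/\sqrt2$ and $\theta_r^{K+1/2}=s^{\kappa(K,r)}$. If real numbers $e,\lambda,\chi$ satisfy $|e\chi|\le\lambda$ and $|\chi|\le|e|^{K-1}$, then
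\[
\lambda+\theta_i\chi+\theta_{i+1}\ge0\quad(i<r),\qquad
\lambda+\theta_r\chi\ge-\theta_r^K\mathbf 1_{\{|e|\le\theta_r\}} .
\]
\end{lemma}

\begin{proof}
Take $x_0=(1-\sum_i\theta_i)/(r+1)\ge0$ and $x_i=x_0+\theta_i$. The distance bound follows from $x_1-x_0=s$. If $|e|>\theta_i$, then $\theta_i|\chi|\le\lambda$. Otherwise $\theta_i|\chi|\le\theta_i^K$, which equals $\theta_{i+1}$ for $i<r$.
\end{proof}

\subsection{The asymptotically sharp example}

The example has three parts. A freely controlled block with $q$ states generates a contact of order $2q$; the factor two comes from its costate. A group of $r$ integrators rests at a bound and carries the chain of contacts. A second group of $r$ integrators reveals the whole weight as soon as the first group moves.

\begin{theorem}[Lower bound with an injective response]\label{thm:lower}
Let $r\ge1$, $d\ge2r+2$, and $K=2d-4r$. There is a problem with $d$ states, $2r+1$ inputs, autonomous quadratic features, and $\Xad=\Delta_r$ such that:
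\begin{enumerate}[label=\textup{(\roman*)}]
\item $\Psi$ is injective, and every weight other than $x^\dagger$ is Lipschitz stable;
\item $\rho_{x^\dagger}$ meets the control bounds at a single time, with order $K$;
\item $\omega_{x^\dagger}(\delta)\asymp\delta^{1/\kappa(K,r)}$ as $\delta\downarrow0$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: the generator.}
Put $q=d-2r\ge2$ and $\Lambda=r+3$. Let $(\bar z,\bar p)$, with values in $\R^q\times\R^q$, solve
\[
\dot z_k=z_{k+1}\ \ (k<q),\qquad\dot z_q=-p_q,\qquad\dot p_k=-p_{k-1}-\Lambda z_k\ \ (1\le k\le q),
\]
where $p_0:=0$, with $z(0)=0$ and $p(0)=((-1)^q,0,\dots,0)$.

In the list $z_1,\dots,z_q,p_q,\dots,p_1$, the derivative of each entry but the last is $\pm$ the next entry plus a combination of earlier ones. The minus sign occurs $q$ times, and only the last entry is nonzero at $t=0$. Hence
\[
\bar z_1(t)=\frac{t^{K-1}}{(K-1)!}+O(t^K).
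\]
Set $\lambda(t)=\int_0^t\bar z_1$ and $\chi=\bar z_1/(2K)$. Then $t\chi/\lambda\to\frac12$ as $t\to0$. Fix $\tau>0$ so small that
\begin{equation}\label{eq:lamchi}
\lambda(t)>0,\qquad|t\chi(t)|\le\lambda(t),\qquad|\chi(t)|\le|t|^{K-1}\qquad(0<|t|\le\tau).
\end{equation}
We pose the problem on $[-\tau,\tau]$, which is a translate of $[0,2\tau]$. Define $\psi_\theta:[-\tau,\tau]\to\R^r$ by
\[
\psi_{\theta,i}:=\lambda+\theta_i\chi+\theta_{i+1}.
\]

\emph{Step 2: the control problem.}
The state is $y=(z,w,\xi)\in\R^q\times\R^r\times\R^r$, and the control is $u=(v,a,b)$. The dynamics are
\[
\dot z_k=z_{k+1}\ \ (k<q),\qquad\dot z_q=v,\qquad\dot w=a,\qquad\dot\xi=b,\qquad y(-\tau)=(\bar z(-\tau),0,0).
\]
The bounds are $|v|\le1+\max_{[-\tau,\tau]}|\bar p_q|$, $a\in[0,1]^r$, and $b\in[-1,1]^r$. Let
\begin{align*}
\mathcal J_\theta(y)={}&\int_{-\tau}^{\tau}\Bigl[\frac\Lambda2|y|^2-\sum_iw_i\Bigl(z_1+\frac{\theta_i}{2K}z_2\Bigr)+(\theta\cdot\xi)\sum_iw_i\Bigr]dt\\
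&+\tfrac12|z(\tau)-\bar z(\tau)+\bar p(\tau)|^2+\tfrac12|w(\tau)+\psi_\theta(\tau)|^2 .
\end{align*}
The integrand is positive definite by diagonal dominance. So the features are convex and nonnegative.

The control $\bar u=(-\bar p_q,0,0)$ produces the state $(\bar z,0,0)$. Since $\dot\psi_{\theta,i}=\bar z_1+\theta_i\bar z_2/(2K)$, the solution of \eqref{eq:adj} for this state and the weight $x$ is $(\bar p,\psi_{\theta(x)},0)$. Thus
\[
G(\bar u)x=(-\bar p_q,\,-\psi_{\theta(x)},\,0).
\]
At $\theta=0$ each middle component equals $-\lambda\le0$. So $u_{x^\dagger}=\bar u$, and (ii) holds. Moreover,
\[
R_{x^\dagger}(x-x^\dagger)^2=\sum_i\norm{\min\{1,(\psi_{\theta(x),i})_-\}}^2 .
\]

\emph{Step 3: the rate.}
Let $\theta\ne0$, and let $i$ be the largest index with $\theta_i\ne0$. Then $\psi_{\theta,i}$ has a zero of odd order $K-1$ at $t=0$, so it takes negative values. Hence $x^\dagger$ is identifiable, and Theorem~\ref{thm:upper}(b) gives the upper bound in (iii).

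For the lower bound, take the weight $x$ of Lemma~\ref{lem:chain}. By \eqref{eq:lamchi}, that lemma applies with $e=t$ and gives
\[
R_{x^\dagger}(x-x^\dagger)\le\sqrt2\,\theta_r^{K+1/2}=\sqrt2\,s^{\kappa(K,r)} .
\]
By Lemma~\ref{lem:res}(i), $\omega_{x^\dagger}(Cs^{\kappa(K,r)})\ge s/\sqrt2$ for all $0<s\le\frac12$.

\emph{Step 4: injectivity.}
Let $x\ne x^\dagger$. On controls with $a=0$, the objective depends on $x$ only through an additive constant. If $u_x$ had $a=0$, it would therefore equal $\bar u$, contrary to Step~3. So along $y_x$ the function $W=\sum_iw_i$ is nonnegative and $W(\tau)>0$.

The switching function of $b$ vanishes at $t=\tau$, so all components of $b$ are free near $\tau$. For $h\in H$, the $b$-component of $G_xh$ is $-\theta(h)\int_t^\tau W$. It vanishes near $\tau$ only if $h=0$. Hence $N_x=\{0\}$, and Lemma~\ref{lem:res}(iii) gives (i).
\end{proof}

Let $\kappa^*(d,r)$ be the infimum of all $\kappa>0$ such that $\omega_x(\delta)=O(\delta^{1/\kappa})$ at every identifiable $x\in\ri\Xad$, in every problem with autonomous quadratic features, $d$ states, and $\dim\Xad=r$.

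\begin{corollary}[The worst-case exponent]
For $d\ge2r+2$,
\[
\Bigl(1-\frac{2r^2}{d}\Bigr)(2d)^r\le\kappa(2d-4r,r)\le\kappa^*(d,r)\le\kappa(2d,r)=\Bigl(1+\frac1{4d}\Bigr)(2d)^r .
\]
\end{corollary}

\begin{proof}
Combine Theorems~\ref{thm:upper}(a) and~\ref{thm:lower} with Bernoulli's inequality.
\end{proof}

\subsection{The standard regulator with two inputs}

The preceding example uses terminal costs and controls that rest at a bound throughout. Neither is needed for an exponent that grows exponentially in $r$. The next example has two agents with the coupling $(y_1-y_2)^2$ of \cite[Section 2.3]{YW}, together with a clock and a chain of filter states.

\begin{proposition}[Running costs and symmetric bounds]\label{prop:lqr}
Let $K\ge2$ be even and $r\ge1$. There is a problem with $d=2Kr+4$, $m=2$, bounds $|u_i|\le1$, features $j_\ell=\frac12\int y^\top Q_\ell y\,dt$ with constant $Q_\ell\succeq0$, and $\Xad=\Delta_r$, such that $x^\dagger$ is identifiable, has contact order at most $K$, and satisfies $\omega_{x^\dagger}(\delta)\asymp\delta^{1/\kappa(K,r)}$.
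\end{proposition}

In particular, Theorem~\ref{thm:upper}(b) is sharp for every even $K$ and every $r$.

\begin{proof}
Let $T=2$, and now write $\tau=(1-t)_+$. Two uncontrolled states carry the functions $1$ and $t$. With $D=2Kr+2$, the remaining states obey
\[
\dot y_i=u_i-(2-t),\quad y_i(0)=\tfrac12\quad(i=1,2),\qquad
\dot y_k=-y_{k-1},\quad y_k(0)=\tfrac1{k!}\quad(3\le k\le D).
\]
The control $\bar u_1=\bar u_2=\min(1,2-t)=2-t-\tau$ produces $\bar y_1=\bar y_2$ and $\bar y_k=\tau^k/k!$ for $k\ge2$.

Choose distinct $c_1,\dots,c_r\in(1,2)$. Put $e_i=1-c_i\tau^2\in[-1,1]$, $\lambda_0=\tau-\tau^3/6$, and
\[
\psi_\theta:=\frac{\lambda_0}{r}\sum_{i=1}^r\Bigl[e_i^K+\frac{\tau^2}4\bigl(\theta_ie_i^{K-1}+\theta_{i+1}\bigr)\Bigr]\prod_{l\ne i}e_l^K .
\]
Then $|\psi_\theta|\le\frac32\lambda_0<2$. The difference $\psi_\theta-\lambda_0$ is a polynomial in $\tau$ of degree at most $D+1$ that is divisible by $\tau^3$. So there is a linear form $L_\theta$ in $y_2,\dots,y_D$, affine in $\theta$, with $L_\theta(\bar y)=\frac{d}{dt}(\psi_\theta-\lambda_0)$. Define
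\[
\mathcal J_\theta=\frac12\int_0^2\Bigl[(y_1-1)^2+(y_2-1)^2+\Lambda(y_1-y_2)^2+2(y_1-y_2)L_\theta(y)+\varepsilon\sum_{k=2}^Dy_k^2\Bigr]dt .
\]
Integrating \eqref{eq:adj} along $\bar y$ gives
\[
G(\bar u)x-\bar u=\bigl(\psi_\theta,\ 2\lambda_0-\psi_\theta+\varepsilon\,O(\tau^3)\bigr),\qquad\theta=\theta(x),
\]
where the last term is independent of $\theta$ and $\Lambda$. Both components vanish for $t\ge1$. Since $2\lambda_0-\psi_\theta\ge5\tau/12$, we can fix $\varepsilon>0$ such that the second component is at least $\tau/3$. Then fix $\Lambda\ge\max_\theta|L_\theta|^2/\varepsilon$. This makes the integrand a positive semidefinite quadratic form in the $D+2$ states.

Since $\psi_0=\lambda_0\prod_le_l^K\ge0$, we have $u_{x^\dagger}=\bar u$. The contacts have order $K$ at the simple zeros of the $e_i$, and order one at $t=1$. Also $R_{x^\dagger}(x-x^\dagger)=\norm{(\psi_\theta)_-}$. If $i$ is the largest index with $\theta_i\ne0$, then $\psi_\theta$ vanishes to the odd order $K-1$ at the zero of $e_i$. So $x^\dagger$ is identifiable, and Theorem~\ref{thm:upper}(b) gives the upper bound.

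The $i$-th bracket in $\psi_\theta$ is at least $\frac{\tau^2}4(e_i^K+\theta_ie_i^{K-1}+\theta_{i+1})$. For the weight of Lemma~\ref{lem:chain} we thus have $(\psi_\theta)_-\le\theta_r^K\mathbf 1_{\{|e_r|\le\theta_r\}}$. The set $\{|e_r|\le\theta_r\}$ has measure $O(\theta_r)$. Hence the residual is $O(s^{\kappa(K,r)})$, and Lemma~\ref{lem:res}(i) gives the lower bound.
\end{proof}

\subsection{Smooth features}

\begin{proposition}[No rate without analyticity]\label{prop:smooth}
Let $\eta:(0,1]\to(0,\infty)$ satisfy $\eta(\delta)\to0$ as $\delta\downarrow0$. Consider $\dot y=u\in[0,1]$ with $y(0)=0$, $T=2$, and $\Xad=\Delta_1$. There are features $j_\ell=\frac12\norm{y-y^{\mathrm{ref}}_\ell}^2$ with $y^{\mathrm{ref}}_\ell\in C^\infty$ such that $\Psi$ is injective, $x^\dagger$ has two contact times, and $\omega_{x^\dagger}(\delta)\ge\eta(\delta)$ for all small $\delta$.
\end{proposition}

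\begin{proof}
The constant $C$ of Lemma~\ref{lem:res}(i) does not depend on the references. For $s>0$, let
\[
\mu(s):=\inf\bigl(\{\delta:\sqrt2\,\eta(\delta)\ge s\}\cup\{1\}\bigr).
\]
This function is positive and nondecreasing. Let $E(v)=e^{-1/v}$ for $v>0$ and $E(v)=0$ otherwise, and put
\[
\zeta(s):=\frac1{2C}\sum_{k\ge1}2^{-k}\mu(1/k)\,E(s^2-k^{-2}).
\]
Then $\zeta$ is smooth, nondecreasing in $|s|$, and satisfies $0<\zeta(s)\le\mu(|s|)/(2C)$ for $s\ne0$. Set
\[
\psi_\theta(t):=(2-t)\,\zeta(t-1)\,(t-1)(t-1+\theta),\qquad\mathcal J_\theta(y):=\tfrac12\norm{y-\dot\psi_\theta}^2 .
\]

We have $G(0)x=-\psi_{\theta(x)}$. So $u_{x^\dagger}=0$, with contacts at $t=1$ and $t=2$. For $\theta\ne0$, the function $\psi_\theta$ is negative exactly between $1$ and $1-\theta$. Hence
\[
0<\norm{\Psi(x)-\Psi(x^\dagger)}_\beta\le2C\zeta(\theta)\le\mu(|\theta|).
\]
For $\theta=\sqrt2\,\eta(\delta)$, the right side is at most $\delta$ and $|x-x^\dagger|=\eta(\delta)$. This proves the bound on $\omega_{x^\dagger}$.

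For $x\ne x^\dagger$, the continuous control $u_x$ is nonzero and vanishes at $T$, so it is free on an interval. For $h\in H\setminus\{0\}$, the function $G_xh=-\theta(h)(2-t)\zeta(t-1)(t-1)$ vanishes on no interval. Thus $N_x=\{0\}$, and $\Psi$ is injective.
\end{proof}

\section{Failure of Uniform Stability with Two Free Weights}\label{sec:uniform}

By Theorem~\ref{thm:ae}, slow rates are confined to a null set of identifiable weights. For $r=2$, the exponent in Theorem~\ref{thm:upper}(a) is only quadratic in $d$. We now show that neither fact controls the conditioning of the problem as a whole.

\begin{theorem}[Doubly exponential constants and no uniform exponent]\label{thm:uniform}
In each case below there is a problem with autonomous quadratic features, $T=\sigma=1$, and $\Xad=\Delta_2$, such that $\Psi$ is injective and every weight except the vertex $(1,0,0)$ is Lipschitz stable.
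\begin{enumerate}[label=\textup{(\alph*)}]
\item For every $d\ge2$, one can take $\dot y=u\in\R^d$, with all bounds and feature coefficients in $\{0,\pm1\}$, so that
\[
\liminf_{\delta\downarrow0}\frac{\omega_x(\delta)}{\delta}\ge\frac{2^{2^{d-1}}}{2\sqrt{1+\beta}}\qquad\text{for every }x\ne(1,0,0).
\]
Moreover, $\Psi^{-1}$ is not H\"older continuous with any exponent above $1/(2^{d-1}+1)$.
\item For $d=5$ and every $m\ge3$, one can arrange that $\Psi^{-1}$ is not H\"older continuous with any exponent above $1/(m+1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: the common structure.}
Both problems start from the zero state. They have controls $a_i\in[0,1]$ and $b\in[-1,1]$, and a state $\xi$ with $\dot\xi=b$. With $\Xi=\xi(1)$ and $s=x_1+x_2$, the objective on $\Delta_2$ is
\[
x\cdot j=j_*-sZ+\Xi^2-x_2W\Xi .
\]
Here $j_*$, $Z$, and $W$ depend only on the controls $a_i$. Both $Z$ and $W$ are linear combinations of the integrals $\int_0^1a_i$, and the absolute values of the coefficients of $W$ sum to one. The switching function of $b$ is the constant $x_2W-2\Xi$. At the optimum we thus have $b\equiv\Xi=x_2W/3$, and $b$ is free.

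In Steps 2 and 3 we show that, for $s>0$, the optimum has $W>0$ and some control that enters $Z$ is free on an interval. Granting this, note that
\[
h\cdot j=-(h_1+h_2)Z-h_2W\Xi\qquad(h\in H).
\]
If $h\in N_x$, the $b$-component of $G_xh$ gives $h_2=0$, and the free control in $Z$ then gives $h_1=0$. So all weights with $s>0$ are identifiable and Lipschitz stable. Only one weight remains, so $\Psi$ is injective.

If $x$ and $x'$ have the same $s$, then $h=x'-x=(0,-h_2,h_2)$ and $\norm{G_xh}^2\le h_2^2(W^2+\Xi^2)\le W^2|h|^2$. By \eqref{eq:mono},
\begin{equation}\label{eq:flat}
\norm{u_{x'}-u_x}\le W\,|x'-x|,
\end{equation}
where $W$ is evaluated at $u_x$. The weights with a given $s$ form a segment of length $\sqrt2\,s$. Compare its endpoints as $s\downarrow0$. A bound $W=O(s^k)$ then excludes every H\"older exponent above $1/(k+1)$.

\emph{Step 2: a squaring cascade, for \textup{(a)}.}
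Let $N=d-1$, $\dot w=a\in[0,1]^N$, and $W_k=w_k(1)$. Take $Z=W_1$, $W=W_N$, and
\[
j_*=\sum_{k=1}^N\Bigl(W_k-\int_0^1w_k\,dt+W_k^2\Bigr)-\sum_{k=1}^{N-1}W_kW_{k+1}.
\]
The Hessian of each terminal cost is tridiagonal and diagonally dominant, so the features are convex. Put $W_0=s$ and $W_{N+1}=x_2\Xi\in[0,W_N]$. Since $W_k-\int w_k=\int ta_k$, the switching function of $a_k$ is $\mu_k-t$, where
\[
\mu_k=W_{k-1}-2W_k+W_{k+1}.
\]

Suppose that $W_k\ge W_{k+1}$. If $W_k>0$, then $\mu_k>0$, and so $W_{k-1}\ge W_k$. If $W_k=0$, the same inequality is trivial. By downward induction the sequence $(W_k)$ is nonincreasing. Hence $\mu_k\le W_{k-1}\le1$, and
\[
W_k=\tfrac12(\mu_k)_+^2\le\tfrac12W_{k-1}^2,\qquad\text{so}\qquad W\le2(s/2)^{2^N}.
\]

If $W_{k-1}>0$ and $W_k=0$, then $\mu_k>0$, which is impossible. So for $s>0$ all of $W_1,\dots,W_N$ are positive, and $a_1$ is free on $(0,\mu_1)$. Finally, $\norm{y_{x'}-y_x}\le\norm{u_{x'}-u_x}$. Together with \eqref{eq:flat} this proves (a).

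\emph{Step 3: cancellation between inputs, for \textup{(b)}.}
Let $M=m-2$ and $c_i=2^{-M}(-1)^i\binom Mi$ for $0\le i\le M$. Besides $\xi$, use the states
\[
\dot y_1=\sum_ia_i,\qquad\dot y_2=\sum_ii\,a_i,\qquad\dot y_3=y_2,\qquad\dot y_4=\sum_ic_ia_i .
\]
Take $Z=\varepsilon y_1(1)$, $W=y_4(1)$, and
\[
j_*=y_1(1)+y_2(1)-2y_3(1)+\int_0^1(2y_3-y_1)\,dt+W^2=\sum_i\int_0^1(t+it^2)a_i\,dt+W^2 .
\]
The features are convex. With $\alpha=2-x_2^2/3>0$, the switching function of $a_i$ is $\varepsilon s-\alpha c_iW-t-it^2$. Therefore
\begin{equation}\label{eq:fix}
W=\sum_ic_iF_i(\varepsilon s-\alpha c_iW),\qquad F_i(\mu):=\int_0^1\min\{1,(\mu-t-it^2)_+\}\,dt .
\end{equation}

For small $\mu>0$, the derivative $F_i'(\mu)$ is the positive root of $t+it^2=\mu$. It equals $\sum_{k\ge0}C_k(-i)^k\mu^{k+1}$, where $C_k>0$ are the Catalan numbers. The finite difference $\sum_ic_i(-i)^k$ vanishes for $k<M$ and is positive for $k=M$. So $F:=\sum_ic_iF_i$ satisfies $F(\mu)=c\mu^{M+2}(1+O(\mu))$ with $c>0$.

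Fix $\varepsilon\le\frac12$ so small that $0<F\le\frac14$ on $(0,\varepsilon]$. The right side of the equation for $W$ in \eqref{eq:fix} is nonincreasing in $W$ and equals $F(\varepsilon s)$ at $W=0$. For $s>0$ it follows that
\[
0<W\le F(\varepsilon s)=O(s^m).
\]
In particular some $a_i$ is nonzero. Its switching function is strictly decreasing and at most one, so it is free on an interval. Step~1 now gives (b).
\end{proof}

\begin{remark}[What remains open]
We have not found the exact value of $\kappa^*(d,r)$, and our two bounds are not asymptotically equal when $r$ is of order $\sqrt d$ or larger. For the uniform H\"older exponent of $\Psi^{-1}$ we have proved only the obstructions in Theorem~\ref{thm:uniform}, with no matching positive estimate.
\end{remark}

\appendix

\section{Finiteness of the Arc Structure}

\begin{lemma}[Analytic arcs]\label{lem:arcs}
Let the features be analytic and $x\in\Xad$. Then $[0,T]$ splits into finitely many compact intervals, called arcs, with the following properties. On each arc, $y_x$ and all functions $G_xh$ are restrictions of functions analytic near the arc. On each arc, every component $i$ is either \emph{free}, meaning $u_{a,i}<\rho_{x,i}<u_{b,i}$ in the interior, or \emph{saturated}, meaning $\rho_{x,i}\le u_{a,i}$ throughout or $\rho_{x,i}\ge u_{b,i}$ throughout.
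\end{lemma}

\begin{proof}
The optimal state and its costate solve $\dot y=Ay+BP(-\sigma^{-1}B^\top p)$ together with \eqref{eq:adj} for $h=x$. This system is locally Lipschitz. Fix $t_0<T$ and put $s=t-t_0$.

Order the formal power series in $s$ by the sign of the first nonzero coefficient, and define $P$ on them by clipping each component. In this order $|Pa-Pb|\le|a-b|$ componentwise, so clipping does not lower the order of vanishing of a difference. Substitution into an analytic function does not lower it either, and integration raises it by one. Picard iteration therefore converges coefficientwise to a formal solution with constant term $(y,p)(t_0)$.

For this formal solution, each component of $-\sigma^{-1}B^\top p$ lies strictly between its bounds, or is at most the lower bound, or is at least the upper bound. Fixing these alternatives gives an analytic differential equation that the series solves, so the series converges. The formal inequalities then hold for small $s>0$. Thus the sum solves the original system there, and by uniqueness it equals $(y,p)$.

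The same argument works to the left of any $t_0>0$, and compactness gives a finite partition. On each arc, \eqref{eq:adj} is a linear equation with analytic forcing, so $G_xh$ is analytic as well.
\end{proof}

\section{An $L^2$ Error Bound by Facial Reduction}

\begin{lemma}[Analytic inequalities on intervals]\label{lem:eb}
Let $N$ be a Euclidean space of dimension $k\ge1$, and let $K\ge1$ be an integer. For finitely many indices $\alpha$, let $J_\alpha$ be a nondegenerate compact interval, and let $\lambda_\alpha:J_\alpha\to[0,\infty)$ and $g_\alpha:J_\alpha\to N$ extend analytically near $J_\alpha$. Suppose that each index satisfies one of the following:
\begin{enumerate}[label=\textup{(Z\arabic*)}]
\item all zeros of $\lambda_\alpha$ have order at most $K$;
\item $\lambda_\alpha\equiv0$, and each function $g_\alpha\cdot h$ vanishes identically or has only zeros of order at most $K$.
\end{enumerate}
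Let $e(h)^2=\sum_\alpha\norm{(\lambda_\alpha+g_\alpha\cdot h)_-}^2_{L^2(J_\alpha)}$. If $e$ vanishes only at $0$, then $|h|^{\kappa(K,k)}\le Ce(h)$ for $|h|\le1$.
\end{lemma}

\begin{proof}
We show that every subspace $V\ne\{0\}$ of $N$ has a subspace $V'$ of codimension one such that
\begin{equation}\label{eq:step}
\dist(h,V')\le C\bigl(e(h)^{1/(K+1/2)}+\dist(h,V)^{1/K}\bigr)\qquad(h\in N,\ |h|\le1).
\end{equation}
Since $e$ is bounded on the unit ball, $k$ applications starting from $V=N$ prove the lemma.

\emph{Step 1: the limiting normals are positively dependent.}
Let $g_\alpha^V$ be the orthogonal projection of $g_\alpha$ onto $V$. Let $\Gamma$ be the set of all limits of $g_\alpha^V(t_l)/|g_\alpha^V(t_l)|$, taken along sequences with $\alpha$ fixed, $g_\alpha^V(t_l)\ne0$, and $\lambda_\alpha(t_l)/|g_\alpha^V(t_l)|\to0$. It is a compact set of unit vectors in $V$.

Suppose that $0\notin\conv\Gamma$. Then some unit vector $h\in V$ has $\gamma\cdot h>0$ for all $\gamma\in\Gamma$; this is vacuous if $\Gamma$ is empty. Since $e(h/l)>0$ for each integer $l\ge1$, there are $\alpha_l$ and $t_l$ with $\lambda_{\alpha_l}(t_l)+g^V_{\alpha_l}(t_l)\cdot h/l<0$. At these points $g^V\cdot h<0$ and $\lambda/|g^V|<1/l$. A subsequence gives $\gamma\in\Gamma$ with $\gamma\cdot h\le0$, a contradiction.

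So a combination of some $\gamma_1,\dots,\gamma_q\in\Gamma$ with positive coefficients vanishes. This gives $|\gamma_1\cdot h|\le C\max_i(\gamma_i\cdot h)_-$. Take $V'=V\cap\gamma_1^\perp$, and write $D=\dist(h,V)$. Since $\dist(h,V')\le D+|\gamma_1\cdot h|$, it remains to bound $\eta:=(\gamma\cdot h)_-\le1$ by the right side of \eqref{eq:step}, for one fixed $\gamma\in\Gamma$. We may assume $\eta>0$.

\emph{Step 2: a local expansion.}
Take $\alpha$ and a sequence $t_l\to t_0$ defining $\gamma$, and omit the index $\alpha$. If $g^V(t_0)=0$, pass to a subsequence on one side of $t_0$. Otherwise choose either side that lies in $J$. Let $s\ge0$ be the distance from $t_0$ on the chosen side. By analyticity and the definition of $\Gamma$, there are $c>0$ and an integer $\nu\ge0$ with
\[
g^V=cs^\nu\gamma+O(s^{\nu+1}),\qquad\lambda=O(s^{\nu+1}).
\]
Under (Z1) we have $\nu\le K-1$. Under (Z2) we have $\nu\le K$.

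\emph{Step 3: the case $\nu\le K-1$.}
There are $s_0,C_1>0$, independent of $h$, such that
\[
\lambda+g\cdot h\le-c\eta s^\nu+C_1s^{\nu+1}+C_1D\qquad(0\le s\le s_0).
\]
Fix $\varepsilon>0$ with $2\varepsilon\le\min\{s_0,c/(2C_1)\}$, and put $c_1=c\varepsilon^\nu/4$. For $s\in[\varepsilon\eta,2\varepsilon\eta]$, the right side is at most $-2c_1\eta^K+C_1D$. Hence either $C_1D\ge c_1\eta^K$ or $e(h)\ge c_1\eta^K(\varepsilon\eta)^{1/2}$. Both alternatives give the required bound.

\emph{Step 4: the case $\nu=K$.}
Here (Z2) holds. For $h'\in V\cap\gamma^\perp$, the function $g\cdot h'$ has a zero of order greater than $K$, so it vanishes identically. Thus $g^V=(g\cdot\gamma)\gamma$. On some fixed subinterval we have $g\cdot\gamma\ge c_2>0$, and there $g\cdot h\le-c_2\eta+CD$. Hence $\eta\le C(e(h)+D)$, which again suffices.
\end{proof}

\end{document}
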